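# A sharp sparsity threshold for root-$n$ estimation of the Parzen tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimators of the Parzen tail index use the order statistics with ranks between $na$ and $nb$. Their root-$n$ theory assumes that the logarithm of the slowly varying factor is a finite cosine sum. We study infinite cosine series whose coefficients $\theta_k$ vanish at unknown places. Let $0<a<b<1/2$, and let the $\theta_k$ be drawn independently, each being nonzero with probability $p$. Suppose that the nonzero values have polynomially bounded densities and that $\sum k|\theta_k|<\infty$. If $p<2(b-a)$, then for almost every draw a weighted least squares estimator, preceded by subset selection, is root-$n$ consistent and asymptotically normal. If $p>2(b-a)$, then for almost every draw these order statistics do not identify the index, even when the places of the zeros are known. For nonrandom coefficients we obtain the root-$n$ rate uniformly over bounded classes whose unknown supports have uniform density below $(b-a)/2$. The main tool is an interpolation theorem for random frequencies on a union of arcs.

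## 1. Introduction and main results

Whether the tail of a distribution can be learned from the central part of a sample depends on the structure that ties the two together. Let $F$ have density $f$ and quantile function $Q$. Parzen (1979, 2004) described the left tail through the density-quantile function $fQ=f\circ Q$, writing

$$fQ(u)=u^{\nu}L(u),\qquad 0<u\le 1/2, \tag{1}$$

with $\nu>0$ and $L$ slowly varying at zero. The right tail is handled by a change of sign. Holan and McElroy (2010) expanded $L$ as

$$\log L(u)=\theta_0+2\sum_{k=1}^{\infty}\theta_k\cos(2\pi ku), \tag{2}$$

and estimated $\nu$ by regressing an estimate of $\log fQ$ on $\log u$ and the cosines over a fixed window $[a,b]$. AL-Najafi and Viharos (2020) introduced weights, and AL-Najafi, Stachó and Viharos (2021) carried the method over to the quantile function. These estimators converge at rate $n^{-1/2}$ without using the extremes. The theorems, however, require the series to terminate, and an upper bound for its length must be known.

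We ask how many of the terms in (2) such a method can tolerate when it is not told which terms are present. For independently placed terms, the critical proportion turns out to be twice the length of the window.

Fix $0<a<b<1/2$ and put $\Lambda=\{k\ge1:\theta_k\ne0\}$. We always assume:

$(Q)$ Relations (1) and (2) hold, and $\sum_k k|\theta_k|<\infty$.

To speak of a typical sparse series we use two further conditions.

$(S_1)$ For some $k_0\ge0$, the coefficients $\theta_0,\dots,\theta_{k_0}$ are arbitrary constants. The remaining ones are independent random variables, with $P(\theta_k\neq0)=p_k$.

$(S_2)$ For some $\kappa>0$ and all $k>k_0$ with $p_k>0$, the law of $\theta_k$ given $\theta_k\ne0$ has a density bounded by $(2k)^\kappa$.

For example, the nonzero coefficients may be $N(0,k^{-2s})$ with $s>2$. The sequence $\theta$ is drawn once and then held fixed. Convergence in probability and in distribution refers to an i.i.d. sample from the resulting $F$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. We call $X_{\lceil na\rceil,n},\dots,X_{\lfloor nb\rfloor,n}$ the *central order statistics*.

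Set
$$\varphi_*(u)=\log u,\qquad \varphi_0=1,\qquad \varphi_k(u)=2\cos(2\pi ku),\qquad \theta_*=\nu .$$
Then $h:=\log fQ=\sum_k\theta_k\varphi_k$, where the sum includes the index $*$. Write $\langle g_1,g_2\rangle=\int_0^{1/2}g_1g_2$. For a function $G$ on $[a,b]$, extended by zero, we estimate $\langle G,h\rangle$ by

$$T_n(G)=-\frac1n\sum_{i=\lceil na\rceil}^{\lfloor nb\rfloor-1}G(i/n)\Big(\log\big(n(X_{i+1,n}-X_{i,n})\big)+\gamma\Big),$$

where $\gamma$ is Euler's constant.

Let $\mathcal G$ be the Gevrey class of functions $g$ with $\sup|g^{(m)}|\le C^{m+1}(m!)^{21/20}$ for some $C$ and all $m$. We choose a weight function $R$ subject to the following condition.

$(R)$ The function $R$ belongs to $\mathcal G$, is positive on $(a,b)$ and vanishes elsewhere.

One such function is $\exp\{-[(u-a)(b-u)]^{-20}\}$, $a<u<b$. Put

$$K=\lceil(\log n)^{4/3}\rceil,\qquad y_j=T_n(R\varphi_j),\qquad A_{jk}=\langle R\varphi_j,\varphi_k\rangle,\qquad j\ge0 .$$

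The estimator has two steps. First consider the vectors $(\beta_*,\beta_0,\dots,\beta_K)$ satisfying

$$\max_k|\beta_k|\le K,\qquad \Big|y_j-\sum_kA_{jk}\beta_k\Big|\le Ke^{-(K-j)^{0.7}},\quad j=0,\dots,K. \tag{3}$$

Let $\widetilde\beta$ be one with the fewest nonzero entries among $\beta_1,\dots,\beta_K$. Ties are broken by a fixed measurable rule, and $\widetilde\beta=0$ if (3) has no solution. Define

$$\widehat\Lambda=\{1\le k\le K/2:|\widetilde\beta_k|>e^{-\sqrt K}\},\qquad \widehat L=\exp\Big\{\sum_{0\le k\le K/2}\widetilde\beta_k\varphi_k\Big\}.$$

Second, with the weights $w_j=\exp(-2j^{0.8})$, minimize

$$\sum_{j=0}^Kw_j\Big(y_j-\sum_{k\in\{*,0\}\cup\widehat\Lambda}A_{jk}\beta_k\Big)^2 . \tag{4}$$

Let $\widehat\nu$ be the coordinate $\beta_*$ of the minimizer of least norm. The procedure uses only the central order statistics. It needs no knowledge of $\Lambda$, $k_0$, $\kappa$ or the $p_k$.

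**Theorem 1.** *Assume $(Q)$, $(S_1)$, $(S_2)$, $(R)$ and*
$$\limsup_{k\to\infty}p_k<2(b-a).$$
*Then, for almost every $\theta$ and every $\nu>0$,*
$$P\big(\widehat\Lambda=\Lambda\cap[1,K/2]\big)\to1\qquad\text{and}\qquad\sup_{0<u\le1/2}\big|\widehat L(u)/L(u)-1\big|\overset P\longrightarrow0 .$$

**Theorem 2.** *Under the conditions of Theorem 1, the following holds for almost every $\theta$ and every $\nu>0$. Among the functions $G=R\sum_{j\ge0}c_j\varphi_j$ satisfying*
$$\langle G,\varphi_*\rangle=1,\qquad\langle G,\varphi_k\rangle=0,\quad k\in\Lambda\cup\{0\}, \tag{5}$$
*there is exactly one for which $\sum c_j^2/w_j$ is finite and minimal. With this $G$,*
$$\sqrt n(\widehat\nu-\nu)\overset{\mathcal D}\longrightarrow N(0,V),$$
*where $0<V<\infty$ is given by*
$$V=\Big(\frac{\pi^2}6-1\Big)\int_a^bG^2+\int_0^1\Big(G(v)-\int_a^bG(u)h'(u)\big(1_{\{v\le u\}}-u\big)\,du\Big)^2dv. \tag{6}$$

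The finite model of the papers cited above is the case $p_k\equiv0$. For the window $[0.001,0.4]$ used by AL-Najafi and Viharos (2020), the theorems allow any proportion of nonzero coefficients below $79.8\%$. Every proportion below one is allowed by a sufficiently wide window.

Above the threshold, even identification is lost.

**Theorem 3.** *Assume $(Q)$, $(S_1)$ and*
$$\liminf_{k\to\infty}p_k>2(b-a).$$
*There is an $\varepsilon>0$ such that, for almost every $\theta$ and all $\nu,\nu'>0$, some distribution $F'$ satisfying $(Q)$, with index $\nu'$ and coefficients $\theta'$, has the following properties:*

*(i) $\theta'_k=\theta_k$ for $k\notin\Lambda$, and $\theta'_k-\theta_k=O(\exp(-k^{0.8}))$;*

*(ii) the laws of the central order statistics under $F$ and $F'$ are within $2e^{-2n\varepsilon^2}$ in total variation.*

*Suppose further that $k_0=0$ and that the nonzero coefficients are $N(0,k^{-2s})$, $s>2$. Then no estimator based on the central order statistics and on $\Lambda$ is consistent, for almost every $\theta$, at two different values of $\nu$.*

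At a lower density, randomness of the coefficients is not needed and the rate is uniform.

**Theorem 4.** *Let $0<\delta<(b-a)/2$ and $C_1>0$. Let $\mathcal F$ consist of the distributions satisfying $(Q)$ with $\nu+|\theta_0|+\sum k|\theta_k|\le C_1$ and*
$$|\Lambda\cap(s,t]|\le\delta(t-s)+C_1,\qquad 0\le s<t .$$
*There is an estimator $\overline\nu$, based on the central order statistics, such that*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\big(\sqrt n\,|\overline\nu-\nu|>x\big)=0 .$$

We do not settle the critical case $p_k\to2(b-a)$. Nor do we claim that (6) is the smallest possible variance, or that the bound on $\delta$ is sharp. The numerical exponents in the estimator were chosen to simplify the proofs, and are not tuned for finite samples.

## 2. Relation to classical tail index estimation

When $\nu>1$, the function $F(-x)$ is regularly varying with index $-1/\alpha$, where $\alpha=\nu-1$. Thus $\widehat\nu-1$ estimates the same quantity as the estimator of Hill (1975).

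If one knows only that $L(u)=L(0)(1+O(u^\rho))$, the best rate is $n^{-\rho/(2\rho+1)}$, and it is attained with extreme order statistics. See Hall and Welsh (1984), and Carpentier and Kim (2015) for unknown $\rho$. In the time series counterpart of (2), regression on a growing number of consecutive cosines is also slower than $n^{-1/2}$ (Moulines and Soulier, 1999). Theorems 2 and 4 show that sparsity restores the parametric rate in an infinite-dimensional model, although the coefficients may decay only polynomially.

The shape of the tail is recovered as well. If $\log(1/u_n)=o(\sqrt n)$, then Theorems 1 and 2 give
$$\sup_{u_n\le u\le1/2}\Big|\frac{u^{\widehat\nu}\widehat L(u)}{fQ(u)}-1\Big|\overset P\longrightarrow0 .$$

## 3. Comparison with results on sparse Fourier series

A solution of (5) can exist only if the cosines with frequencies in $\Lambda$ are incomplete on $[a,b]$. For exponentials on one interval, the completeness problem was solved by Beurling and Malliavin (1967). Applied to $[a,b]$, their theorem gives incompleteness for densities below $b-a$, which is half of our threshold.

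Cosines correspond to the two arcs $\pm[a,b]$, and on a union of intervals density does not decide completeness (Landau, 1964). Arithmetic matters in our model too. If $\Lambda$ consists of the even integers, any $G$ that is antisymmetric about $1/4$ is orthogonal to all its cosines. Then (5) is solvable on arbitrarily short windows around $1/4$.

Olevskii and Ulanovskii (2008) and Matei and Meyer (2010) constructed special frequency sets for which the measure of the underlying set is decisive. Lyons (2003) proved completeness for a determinantal random set adapted to the underlying set. We need independent frequencies on a half-line, together with quantitative bounds. To our knowledge the following result is new.

**Proposition 1.** *Let $O=-O$ be an open subset of $\mathbb T=\mathbb R/\mathbb Z$. Let $\Gamma$ contain the integers $k\ge0$ independently, with probabilities whose upper limit is less than $|O|$. Almost surely there are a constant $C$ and real, even, smooth functions $\psi_0,\psi_1,\dots$, all supported in one compact subset of $O$, such that for every $k\ge0$*
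$$\langle\psi_k,\varphi_k\rangle=1,\qquad\langle\psi_k,\varphi_j\rangle=0,\quad j\in\Gamma\setminus\{k\},$$
$$|\langle\psi_k,\varphi_j\rangle|\le C\exp\big(k^{0.01}-|j-k|^{0.9}\big),\qquad j\ge0. \tag{7}$$

Both sides of the threshold come from this proposition. For Theorems 1 and 2 we apply it to $\Lambda$ and the window, and for Theorem 3 to their complements.

Several ideas in the proofs have known antecedents. The proof of Proposition 1 starts with the standard von Neumann dimension count. Combining a dimension count with a zero-one law is analogous to the argument of Kudekar et al. (2017) for erasure channels. Lemma 4 adapts the principle that a generic sparse vector needs only about as many measurements as it has nonzero entries (Wu and Verdú, 2010). The comparison of two supports through the density of their union, used for Theorem 4, appears in Donoho (1992).

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. In the random model they may depend on $\theta$ and $\nu$. We write $\widehat g(z)=\int g(u)e^{-2\pi\mathrm izu}du$ and fix $\eta=0.001$.

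We use standard facts about $\mathcal G$ (Rodino, 1993, Chapter 1). It is an algebra containing cutoff functions. Locally it contains the analytic functions and the reciprocals of its nonvanishing members. If $g\in\mathcal G$ is supported in $[-d,d]$, then
$$|\widehat g(z)|\le C\exp\big(2\pi d|\operatorname{Im}z|-|z|^{0.95}\big). \tag{8}$$
In particular,
$$|A_{jk}|\le Ce^{-|j-k|^{0.9}},\qquad|A_{j*}|\le Ce^{-j^{0.9}}. \tag{9}$$

We also use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Let $g$ be entire with $g(0)=1$, and let $d>0$ and $0<\tau<1$. Then in $|z|\le d$, outside discs whose radii sum to at most $4\tau d$,
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\tau}\Big)\log\max_{|\zeta|=2ed}|g(\zeta)|. \tag{10}$$

**Lemma 1.** *Let $0<D<1$. Let $Y$ be a set of positive integers such that, for all integers $0\le s<t$,*
$$|Y\cap(s,t]|\le D(t-s)+C_0t^\eta. \tag{11}$$
*There is an even entire function $B$, real on $\mathbb R$ and vanishing on $Y$, with $B(0)=1$ and*
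$$\big|\log|B(z)|-\pi D|\operatorname{Im}z|\big|\le C(1+|z|)^{2\eta}\qquad\text{if }\operatorname{dist}(z,\mathbb Z)\ge1/4 .$$
*The resulting upper bound for $|B|$ holds everywhere, and $C$ depends only on $D$ and $C_0$.*

**Proof.** Build a set $Y'\supset Y$, with counting function $N(t)$, by including $k=1,2,\dots$ whenever $k\in Y$ or $N(k-1)<Dk$. By induction $N(k)\ge Dk$. Considering the last $s\le k$ with $N(s-1)<Ds$ gives $N(k)\le Dk+1+C_0k^\eta$. Hence $|N(t)-Dt|\le Ct^\eta$ for all $t>0$.

Put $B(z)=\prod_{k\in Y'}(1-z^2/k^2)$. We have $\int_0^\infty\log|1-z^2/t^2|\,dt=\pi|\operatorname{Im}z|$. For $|\operatorname{Im}z|\ge1$, integration by parts therefore gives
$$\big|\log|B(z)|-\pi D|\operatorname{Im}z|\big|\le C\int_0^\infty\frac{t^{\eta-1}|z|^2}{|t^2-z^2|}\,dt\le C|z|^\eta\log(2+|z|).$$
If $|\operatorname{Im}z|<1$ and $\operatorname{dist}(z,\mathbb Z)\ge1/4$, then $\log|B(z)|$ differs from $\log|B(\operatorname{Re}z+\mathrm i)|$ by at most $\sum_{j\in\mathbb Z}|z-j|^{-2}\le C$. The maximum principle extends the upper bound to the remaining discs. $\square$

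**Proof of Proposition 1.** Choose $p<|O|$ larger than the upper limit of the inclusion probabilities. By coupling, $\Gamma\subset\Gamma'\cup[0,\ell_0]$ for a nonrandom $\ell_0$, where $\Gamma'$ contains the positive integers independently with probability $p$.

Choose disjoint arcs $I_m=u_m+[-w,w]$, $m=1,\dots,r$, in $O$ whose union $S$ has $|S|>p$. Choose $D>0$ so small that the arcs $u_m+[-w-3D,w+3D]$ are still disjoint and contained in $O$. Put $v_j=(e^{-2\pi\mathrm iju_m})_{m\le r}$, a row vector. If $g=\sum_mg_m(\cdot-u_m)$, then
$$\widehat g(j)=v_j\,(\widehat g_1(j),\dots,\widehat g_r(j))',\qquad j\in\mathbb Z. \tag{12}$$

*Step 1: a stationary problem.* Let $\Omega$ contain each element of $\mathbb Z$ independently with probability $p$, and put
$$\mathcal N=\{g\in L^2(S):\widehat g=0\text{ on }\Omega\}.$$
We first show that $\mathcal N\ne\{0\}$ with positive probability.

On $L^2(\mathbb T)$, let $P_S$ be multiplication by $1_S$, and let $P_\Omega$ be the projection onto the frequencies in $\Omega$. For a bounded random operator $J$, with matrix $(J_{jl})$ in the Fourier basis, put $\operatorname{tr}J=EJ_{00}$. If $J,J'$ are polynomials in the two projections, stationarity gives
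$$\operatorname{tr}JJ'=\sum_jEJ_{0j}J'_{j0}=\sum_jEJ_{-j,0}J'_{0,-j}=\operatorname{tr}J'J .$$
Taking $J=P_\Omega P_S$, we obtain $\operatorname{tr}(I-(I-J^*J)^t)=\operatorname{tr}(I-(I-JJ^*)^t)$ for every positive integer $t$. As $t\to\infty$, the two operators converge strongly to the projections onto $(\ker J)^\perp$ and onto the closure of the range of $J$. The second limit has trace at most $\operatorname{tr}P_\Omega=p$. If $\mathcal N=\{0\}$ almost surely, the first limit is $P_S$, whose trace is $|S|>p$. This is a contradiction.

Discard every arc on which, almost surely, all members of $\mathcal N$ vanish. At least one arc remains, and we again write $r$ for their number.

Let $\mathcal E$ be the space of Fourier transforms of smooth functions supported in $[-w-D,w+D]$. Consider the subspace
$$\mathcal W=\{\Phi(0):\Phi\in\mathcal E^r,\ v_j\Phi(j)=0\text{ for all }j\in\Omega\setminus\{0\}\}\subset\mathbb C^r .$$
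For $j\neq0$, multiplication by $1-z/j$ preserves $\mathcal E$ and the value at zero. Hence $\mathcal W$ is unchanged by finite modifications of $\Omega$. The event that $\mathcal W$ meets a given open ball is an analytic set, and so is measurable for the completed measure. By Kolmogorov's zero-one law, applied to a countable family of balls, $\mathcal W$ is almost surely a fixed subspace.

Suppose that a vector $(\alpha_m)\ne0$ annihilates this subspace, and put $\sigma=\sum\alpha_m1_{I_m}$. Convolving $g\in\mathcal N$ with a smooth function of integral one supported in $[-D,D]$ shows that $(\int_{I_m}g)_{m\le r}\in\mathcal W$. Thus, almost surely, $\int\sigma g=0$ for all $g\in\mathcal N$. Multiplication of $\mathcal N$ by $e^{2\pi\mathrm iju}$ amounts to a shift of $\Omega$. Hence, almost surely, all Fourier coefficients of $\sigma g$ vanish for all $g\in\mathcal N$. An arc with $\alpha_m\ne0$ would then have been discarded.

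Therefore $\mathcal W=\mathbb C^r$. Almost surely there is an $r\times r$ matrix $M$ with entries in $\mathcal E$ such that $M(0)=I$ and $v_jM(j)=0$ for $j\in\Omega\setminus\{0\}$. Fix a nonrandom $C_2\ge1$ so that, with probability greater than $1-D/4$, such a matrix exists with
$$\|M(x)\|\le C_2(1+|x|)^{-2},\qquad x\in\mathbb R. \tag{13}$$

*Step 2: localization.* Fix an integer $\ell\ge\ell_0$ so large that $\epsilon:=2\sqrt rC_2/\ell\le1/(4C_2)$. Put $\Omega'=\Gamma'\cup(-\Gamma')$. Call $k\in\mathbb Z$ *good* if some matrix $M$ with entries in $\mathcal E$ satisfies (13), $M(0)=I$, and
$$v_jM(j)=0\qquad\text{for }j\in\Omega'-k,\ 0<|j|\le\ell .$$
For good $k$, choose such an $M$ and set $M_k(z)=\operatorname{diag}(e^{2\pi\mathrm iku_m})M(z-k)$. Then $M_k(k)$ is unitary and $v_jM_k(j)=v_{j-k}M(j-k)$.

Let $Y$ consist of $1,\dots,\ell$ and of those $k>\ell$ for which $k$ or $-k$ is not good. For $k>\ell$, the event $\{k\in Y\}$ has probability less than $D/2$ and depends only on $\Gamma'\cap[k-\ell,k+\ell]$. Apply Hoeffding's inequality in each residue class modulo $2\ell+1$. It gives
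$$P\big(|Y\cap(s,t]|>D(t-s)+t^\eta\big)\le Ce^{-ct^\eta}.$$
By the Borel–Cantelli lemma, (11) holds almost surely for some $C_0$. Fix such a realization, and let $B$ be given by Lemma 1.

Fix $k\ge0$. By (11) there is a good $k'$ with $0<k'-k\le C(1+k)^\eta$. Put $\Omega''=\Omega'\setminus(Y\cup(-Y)\cup\{k'\})$. For $l\in\Omega''$, let $\mu_l$ be the first column of $M_l$. The matrix $(v_j\mu_l(j))_{j,l\in\Omega''}$ has unit diagonal, and its off-diagonal absolute column sums are at most $\epsilon$. Likewise $\sum_{j\in\Omega''}|v_jM_{k'}(j)|\le\epsilon$.

A Neumann series in the space of absolutely summable sequences now gives row vectors $x_l$, with $\sum|x_l|\le2\epsilon$, such that
$$\widetilde M=M_{k'}-\sum_{l\in\Omega''}\mu_lx_l\qquad\text{satisfies}\qquad v_j\widetilde M(j)=0,\quad j\in\Omega''.$$
On the real line $\|\widetilde M-M_{k'}\|\le2C_2\epsilon\le1/2$. Consequently
$$|\det\widetilde M(k')|\ge2^{-r},\qquad\|\widetilde M(z)\|\le(C_2+1)e^{2\pi(w+D)|\operatorname{Im}z|}.$$

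*Step 3: prescribing the value at $k$.* Apply (10) to $\det\widetilde M(k'+z)/\det\widetilde M(k')$, with $d=k'-k+1$ and $4\tau d=1/10$. Some circle $\mathcal C$ with center $k$ and radius in $[1/4,1/2]$ avoids the exceptional discs. On it, $\log|\det\widetilde M|\ge-C(1+k)^{2\eta}$.

Put $\Psi(z)=z(z-k')B(z)\widetilde M(z)$. Then $v_j\Psi(j)=0$ for all $j\in\Gamma\cup(-\Gamma)$. By Lemma 1,
$$\max_{\mathcal C}\|\Psi^{-1}\|\le e^{C(1+k)^{2\eta}},\qquad\|\Psi(z)\|\le\exp\big(C(1+k+|z|)^{2\eta}+2\pi(w+2D)|\operatorname{Im}z|\big). \tag{14}$$

Choose a unit vector $\mathbf e$ with $v_k\mathbf e=1$. Inside $\mathcal C$ write $\Psi^{-1}\mathbf e=\Pi+\Xi$, where the rational function $\Pi$ is the sum of the principal parts and $\Xi$ is holomorphic. Define
$$\Phi(z)=\Psi(z)\big(\Pi(z)+\Xi(k)\big).$$
Inside $\mathcal C$ this equals $\mathbf e+\Psi(z)(\Xi(k)-\Xi(z))$. Hence $\Phi$ is entire and $v_k\Phi(k)=1$. At every other $j\in\Gamma\cup(-\Gamma)$ we have $v_j\Phi(j)=0$.

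By Cauchy's formula, $|\Xi(k)|\le\max_{\mathcal C}\|\Psi^{-1}\|$, and the same bound holds for $|\Pi(z)|$ when $|z-k|\ge1$. With the maximum principle, this shows that $\Phi$ satisfies the second bound in (14), with a larger $C$.

Let $\chi\in\mathcal G$ have integral one and support in $[-D,D]$. Multiply $\Phi$ by $\widehat\chi(z-k)$ and, if $k>0$, also by $(z+k)/(2k)$. By (8) and the Paley–Wiener theorem, the components of the product are transforms of smooth functions $g_m$ supported in $[-w-3D,w+3D]$.

The function $g$ in (12) has $\widehat g(k)=1$, and $\widehat g$ vanishes at all other points of $\Gamma\cup(-\Gamma)\cup\{-k\}$. Moreover $|\widehat g(j)|\le C\exp(k^{0.01}-|j-k|^{0.9})$ on $\mathbb Z$, with $C$ independent of $k$. The function $\psi_k(u)=\operatorname{Re}(g(u)+g(-u))$ has the required properties. $\square$

For $G\in C^1[a,b]$, put $\|G\|_{C^1}=\sup|G|+\sup|G'|$.

**Lemma 2.** *Under $(Q)$,*
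$$\xi_n:=\sup_{\|G\|_{C^1}\le1}|T_n(G)-\langle G,h\rangle|=O_P(n^{-1/2}),$$
*uniformly over sets of functions $h$ that are bounded in $C^1[a/2,1/2]$. If $G\in C^1[a,b]$ and $\int G=0$, then $\sqrt n(T_n(G)-\langle G,h\rangle)\overset{\mathcal D}\longrightarrow N(0,V)$, with $V$ as in (6).*

**Proof.** Write $X_{i,n}=Q(U_{i,n})$ and $U_{i,n}=S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponential variables $E_i$. With probability tending to one, all the relevant $U_{i,n}$ lie in $[a/2,1/2]$. Since $Q'=e^{-h}$, the mean value theorem gives
$$-\log\big(n(X_{i+1,n}-X_{i,n})\big)-\gamma=h(U_i^*)+\zeta_{i+1}+\log(S_{n+1}/n),$$
where $U_{i,n}\le U_i^*\le U_{i+1,n}$ and $\zeta_i=-\log E_i-\gamma$. Here $E\zeta_i=0$, $\operatorname{Var}\zeta_i=\pi^2/6$ and $\operatorname{Cov}(\zeta_i,E_i)=-1$.

The quantities $\max|U_i^*-i/n|$, $\log(S_{n+1}/n)$ and $n^{-1}\max_{l\le n}|\sum_{i\le l}\zeta_i|$ are $O_P(n^{-1/2})$. Summation by parts and Riemann sum approximation prove the first claim.

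Uniformly in $i$,
$$U_i^*-\frac in=\frac1n\sum_{l=1}^{n}\Big(1_{\{l\le i\}}-\frac in\Big)(E_l-1)+o_P(n^{-1/2}).$$
Let $H(v)$ be the inner integral in (6). Since $h'$ is uniformly continuous on $[a/2,1/2]$ and $\int G=0$,
$$\sqrt n\big(T_n(G)-\langle G,h\rangle\big)=\frac1{\sqrt n}\sum_{l=1}^n\big(G(l/n)\zeta_l+H(l/n)(E_l-1)\big)+o_P(1).$$
The Lindeberg theorem applies, with limiting variance $\int_0^1(\frac{\pi^2}6G^2-2GH+H^2)=V$. $\square$

Until the end of the proof of Theorem 2 we assume the conditions of Theorem 1. Put $\Lambda_0=\Lambda\cup\{0\}$ and $\Lambda_K=\Lambda\cap[1,K]$. Let $\psi_k$ be given by Proposition 1 for $\Gamma=\Lambda_0$ and $O=\{a<|u|<b\}$.

For a smooth even $g$ supported in the same compact set as the $\psi_k$, let $c_j(g)$ be the Fourier coefficients of $g(u)/R(|u|)$, extended by zero. Then $g=R\sum_{j\ge0} c_j(g)\varphi_j$ on $[0,1/2]$, so that
$$\langle g,\varphi_l\rangle=\sum_{j\ge0}c_j(g)A_{jl}. \tag{15}$$
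On that compact set, $1/R(|u|)$ agrees with an even member of $\mathcal G$. Division by $R$ is therefore convolution of the coefficients with a fixed sequence of order $\exp(-|j|^{0.95})$. As $x^{0.9}$ is subadditive, the bound (7) also holds for $c_j(\psi_k)$.

The next lemma adds the logarithm and a few arbitrary frequencies to the system.

**Lemma 3.** *Almost surely the following holds for all large $K$. Let $Z\subset\{1,\dots,K\}$ with $|Z|\le K^{0.63}$, and put $\mathcal I=\{*\}\cup\Lambda_0\cup Z$. For each $k\in\mathcal I$ with $k=*$ or $k\le K/2$ there is a function $g_k$ such that*
$$\langle g_k,\varphi_l\rangle=1_{\{k=l\}}\quad(l\in\mathcal I),\qquad\sum_{j\ge0}|c_j(g_k)|\le e^{K^{0.67}},\qquad\sum_{j>3K/4}|c_j(g_k)|\le e^{-K^{0.8}} .$$
*Moreover $\sum_jc_j(g_*)^2/w_j<\infty$.*

**Proof.** Let $0\le k\le K/2$. Multiplying $\widehat\psi_k(j)$ by an even polynomial in $j$ amounts to applying a differential operator, and so does not enlarge the support. Suppose that the polynomial is bounded by $(K+|j|)^d$, where $1\le d\le K$. Since $\sup_{x\ge0}(2K+x)^de^{-x^{0.9}/2}\le K^{Cd}$, the resulting function $g$ satisfies
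$$|\widehat g(j)|+|c_j(g)|\le\exp\big(Cd\log K+K^{0.01}-\tfrac12|j-k|^{0.9}\big),\qquad j\ge0. \tag{16}$$
Let $H_k$ be obtained with the polynomial $\prod_{l\in Z\setminus\{k\}}(j^2-l^2)/(k^2-l^2)$. Then $\langle H_k,\varphi_l\rangle=1_{\{k=l\}}$ for $l\in\Lambda_0\cup Z\cup\{k\}$, and (16) holds with $d=2K^{0.63}$.

By the strong law of large numbers, $\Lambda$ has upper density less than one. Hence the smallest positive integer $k_1\notin\Lambda\cup Z$ is at most $CK^{0.63}$. Put $H=H_{k_1}$, so that $\sup|H|\le\exp(CK^{0.63}\log K)$.

The function $v\mapsto\varphi_{k_1}(v^{-1/2})/v$ is analytic and bounded by $e^{Ck_1}$ in a fixed ellipse with foci $b^{-2}$ and $a^{-2}$. Keep the first $d_1=\lceil K^{0.64}\rceil$ terms of its Chebyshev series. This gives numbers $\alpha_m$ with $|\alpha_m|\le e^{Cd_1}$ and
$$\sup_{a\le u\le b}\Big|\varphi_{k_1}(u)-\sum_{m=1}^{d_1}\alpha_mu^{-2m}\Big|\le e^{Ck_1-cd_1}.$$
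The right side times $\sup|H|$ tends to zero, while $\langle H,\varphi_{k_1}\rangle=1$. So for some $1\le m\le d_1$,
$$|\langle H^{(2m)},\varphi_*\rangle|=(2m-1)!\,|\langle H,u^{-2m}\rangle|\ge e^{-Cd_1}.$$
Set
$$g_*=H^{(2m)}/\langle H^{(2m)},\varphi_*\rangle,\qquad g_k=H_k-\langle H_k,\varphi_*\rangle g_* .$$
These functions satisfy the orthogonality relations. The bounds follow from (16) with $d=K^{0.65}$. $\square$

Next we show that a competing sparse fit cannot use many wrong frequencies. Put $t=\lceil K^{0.6}\rceil$, and let $\mathbf A_k=(A_{jk})_{0\le j\le K-t}$. For $E\subset\{1,\dots,K\}$, let $\mathcal V_E$ be the span of the $\mathbf A_k$ with $k\in E\cup\{*,0,\dots,k_0\}$.

**Lemma 4.** *Almost surely, for all large $K$, every $E\subset\{1,\dots,K\}$ with $|E|\le|\Lambda_K|$ and*
$$\operatorname{dist}\Big(\sum_{k\in\Lambda_K}\theta_k\mathbf A_k,\ \mathcal V_E\Big)\le e^{-K^{0.41}} \tag{17}$$
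*satisfies $|E\setminus\Lambda|\le K^{0.63}$.*

**Proof.** Condition on $\Lambda$, and put $\vartheta=(\theta_k)_{k\in\Lambda_K,\,k>k_0}$ and $\sigma=e^{-K^{0.4}}$. Let $J_E$ be the matrix whose columns are the projections of the corresponding $\mathbf A_k$ onto $\mathcal V_E^\perp$.

Suppose that $J_E$ has at least $t$ singular values not smaller than $\sigma$. Then (17) implies $|W\vartheta|\le e^{-K^{0.41}}/\sigma$ for a matrix $W$ with $t$ orthonormal rows, which depends only on $\Lambda$ and $E$. By the Cauchy–Binet formula, $W$ has a $t\times t$ minor of modulus at least $2^{-K/2}$. Condition also on the coordinates outside this minor. By $(S_2)$, the probability of (17) is at most
$$2^{K/2}\big(2(2K)^\kappa e^{K^{0.4}-K^{0.41}}\big)^t\le\exp(-K^{1.01}/2)$$
for large $K$. This bound is summable over the $2^K$ sets $E$ and over $K$.

Thus, almost surely for large $K$, (17) forces $J_E$ to have fewer than $t$ such singular values. Adding the corresponding left singular vectors to $\mathcal V_E$, we obtain a subspace $\mathcal V$ with
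$$\dim\mathcal V\le|E|+k_0+2+t,\qquad\operatorname{dist}(\mathbf A_l,\mathcal V)\le\sigma,\quad l\in\Lambda_K\cup E. \tag{18}$$

Let $Z'$ be a maximal subset of $(E\setminus\Lambda)\cap[1,K-2t]$ whose points are at least $K^{0.02}$ apart. Put $\mathcal J=(\Lambda\cap[1,K-2t])\cup Z'$, and consider the matrix $(\langle\psi_k,\varphi_l\rangle)_{k,l\in\mathcal J}$. Its columns with $l\in\Lambda$ are those of the identity. By (7), all its entries are $O(\exp K^{0.01})$, and the off-diagonal entries of its $Z'\times Z'$ block are $O(\exp(K^{0.01}-K^{0.018}))$. The matrix is thus block triangular and invertible, with inverse of norm at most $CK\exp K^{0.01}$.

Express its entries by (15), drop the terms with $j>K-t$, and replace each $\mathbf A_l$ by its projection onto $\mathcal V$. By (7) for $c_j(\psi_k)$ and by (18), each entry changes by at most $\exp(-K^{0.3})$. The new matrix is still invertible, and its rank is at most $\dim\mathcal V$. Hence
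$$|\Lambda_K|-2t+|Z'|\le|\mathcal J|\le|\Lambda_K|+k_0+2+t .$$
So $|Z'|\le4t$ for large $K$. By maximality of $Z'$,
$$|E\setminus\Lambda|\le4t(2K^{0.02}+1)+2t\le K^{0.63}.\qquad\square$$

**Proof of Theorem 1.** By $(S_2)$ and the Borel–Cantelli lemma, almost surely $|\theta_k|\ge ck^{-\kappa-2}$ for all $k\in\Lambda$. Fix a sequence $\theta$ for which this and the conclusions of Lemmas 3 and 4 hold. These requirements do not involve $\nu$.

We have $\max_{j\le K}|y_j-\langle R\varphi_j,h\rangle|\le CK\xi_n$. Since $K^{0.7}=o(\log n)$, Lemma 2 shows that this is at most $e^{-K^{0.7}}$ with probability tending to one. We work on that event.

By (9), the vector $(\theta_*,\theta_0,\dots,\theta_K)$ satisfies (3) for large $K$. Therefore $E=\{1\le k\le K:\widetilde\beta_k\ne0\}$ has at most $|\Lambda_K|$ elements. The differences $\Delta_l=\widetilde\beta_l-\theta_l$, $l\in\{*,0,\dots,K\}$, satisfy
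$$|\Delta_l|\le2K,\qquad\Big|\sum_lA_{jl}\Delta_l\Big|\le2Ke^{-(K-j)^{0.7}},\quad0\le j\le K .$$
For $j\le K-t$ the last bound is at most $2Ke^{-K^{0.42}}$, so (17) holds. By Lemma 4, the set $Z=E\setminus\Lambda$ is small enough for Lemma 3.

The vector $\Delta$ vanishes outside $\mathcal I$. For $k\in\mathcal I$ with $0\le k\le K/2$, identity (15) gives
$$\Delta_k=\sum_{j\ge0}c_j(g_k)\sum_lA_{jl}\Delta_l .$$
Splitting the sum at $j=3K/4$, we find
$$|\Delta_k|\le2Ke^{K^{0.67}-(K/4)^{0.7}}+CK^2e^{-K^{0.8}}\le e^{-K^{0.6}} .$$
Together with the lower bound on the nonzero $|\theta_k|$, this gives $\widehat\Lambda=\Lambda\cap[1,K/2]$ for large $K$. Finally,
$$\sup|\log\widehat L-\log L|\le2Ke^{-K^{0.6}}+2\sum_{k>K/2}|\theta_k|\to0.\qquad\square$$

**Proof of Theorem 2.** Fix $\theta$ as in the preceding proof. Let $\mathcal H$ be the Hilbert space of real sequences with $\|\mathbf c\|^2=\sum c_j^2/w_j<\infty$. The conditions (5) read
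$$\sum_jc_jA_{jk}=1_{\{k=*\}},\qquad k\in\{*\}\cup\Lambda_0. \tag{19}$$
They define a closed affine subset of $\mathcal H$, which is nonempty by Lemma 3. Let $\mathbf c$ be its unique element of least norm, and let $G$ be the corresponding function.

Put $\mathcal I_K=\{*\}\cup(\Lambda_0\cap[0,K/2])$. Call a sequence *$K$-feasible* if it vanishes for $j>K$ and satisfies (19) for $k\in\mathcal I_K$. By (9), the truncation of $\mathbf c$ at $K$ violates each of these equations by at most $C\exp(-(K/2)^{0.9})$.

To correct it, use the truncations at $K$ of the sequences $(c_j(g_k))$, $k\in\mathcal I_K$, from Lemma 3 with $Z=\emptyset$. Their norms are at most $\exp(K^{0.67}+K^{0.8})$. Inserted into the left side of (19), they give a matrix whose entries differ from those of the identity by $O(e^{-K^{0.8}})$. Hence a correction of norm $o(1)$ produces a $K$-feasible sequence.

Let $\mathbf c^{(K)}$ be the $K$-feasible sequence of least norm. We have shown that $\limsup\|\mathbf c^{(K)}\|\le\|\mathbf c\|$. Every weak limit point satisfies all of (19), and so equals $\mathbf c$. It follows that $\mathbf c^{(K)}\to\mathbf c$ in $\mathcal H$, and
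$$G_K:=R\sum_jc^{(K)}_j\varphi_j\to G\qquad\text{in }C^1[a,b].$$

By Theorem 1, with probability tending to one the regressors in (4) are indexed by $\mathcal I_K$. The Gauss–Markov characterization of weighted least squares then gives $\widehat\nu=\sum_jc_j^{(K)}y_j=T_n(G_K)$.

Since $|c_j^{(K)}|\le Ce^{-j^{0.8}}$, the bound (9) yields $|\langle G_K,\varphi_k\rangle|\le Ce^{-k^{0.8}}$. As $K^{0.8}/\log n\to\infty$,
$$\langle G_K,h\rangle-\nu=\sum_{k>K/2}\theta_k\langle G_K,\varphi_k\rangle=o(n^{-1/2}).$$
Thus, with probability tending to one,
$$\widehat\nu-\nu=T_n(G)-\langle G,h\rangle+O\big(\xi_n\|G_K-G\|_{C^1}\big)+o(n^{-1/2}).$$
We have $\int G=0$ and $G\neq0$, so Lemma 2 completes the proof. $\square$

**Proof of Theorem 3.** Choose $\varepsilon>0$ with $[a-\varepsilon,b+\varepsilon]\subset(0,1/2)$ and $\liminf p_k>2(b-a+2\varepsilon)$. Put
$$O=\mathbb T\setminus\{a-\varepsilon\le|u|\le b+\varepsilon\},\qquad\Gamma=\{0,1,2,\dots\}\setminus\Lambda .$$
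Then $\limsup(1-p_k)<|O|$, so Proposition 1 applies. Take a real even $g\in\mathcal G$ on $\mathbb T$ that equals $\log|u|$ outside $O$, and set
$$\phi=g-\sum_{k\in\Gamma}\langle g,\varphi_k\rangle\psi_k .$$
By (7) and (8), the series converges uniformly and $|\widehat\phi(j)|\le C\exp(-j^{0.8})$ for $j\ge0$. By construction $\widehat\phi=0$ on $\Gamma$, and $\phi(u)=\log u$ on $[a-\varepsilon,b+\varepsilon]$.

Put $\theta'_k=\theta_k+(\nu-\nu')\widehat\phi(k)$ for $k\ge0$. Then (i) holds, and the parameters $(\nu,\theta)$ and $(\nu',\theta')$ give the same density-quantile function on $[a-\varepsilon,b+\varepsilon]$. Define $F'$ by these new parameters, keeping the value $Q(a)$ and the increments of $Q$ above $1/2$. The two quantile functions then coincide on $[a-\varepsilon,b+\varepsilon]$.

Generate both samples from the same uniform variables. Their central order statistics agree unless $U_{\lceil na\rceil,n}<a-\varepsilon$ or $U_{\lfloor nb\rfloor,n}>b+\varepsilon$. Hoeffding's inequality gives (ii).

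In the Gaussian case, fix $\Lambda$. The shift $\theta'-\theta$ does not depend on the values of the nonzero coefficients. It is supported on $\Lambda$ and satisfies $\sum k^{2s}(\theta'_k-\theta_k)^2<\infty$. By the Cameron–Martin theorem, it preserves the null sets of the conditional law of $\theta$. An estimator consistent at both $\nu$ and $\nu'$ for almost every sequence would therefore be consistent at some pair $(\nu,\theta)$, $(\nu',\theta')$. For $\nu\ne\nu'$ this contradicts (ii). $\square$

**Proof of Theorem 4.** Here all constants depend only on $a,b,\delta$ and $C_1$. Take two members of $\mathcal F$, with indices $\nu_1,\nu_2$ and log density-quantile functions $h_1,h_2$. The union $Y$ of their supports satisfies (11) with $D=2\delta<b-a$.

Let $B$ be given by Lemma 1. Fix a real even $\chi\in\mathcal G$ of integral one, supported in an interval shorter than $b-a-D$. By (8) and the Paley–Wiener theorem, $B\widehat\chi$ is the transform of a real smooth function supported in an interval shorter than $b-a$. Let $H$ be its translate centered at $(a+b)/2$. Then $\int H=1$ and $\langle H,\varphi_k\rangle=0$ for $k\in Y$. Each derivative of $H$ is bounded uniformly in $Y$.

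By the Weierstrass theorem, the constant $1$ is a uniform limit on $[a,b]$ of linear combinations of $u^{-2},u^{-4},\dots$. Hence $|\langle H,u^{-2m}\rangle|\ge c$ for some $1\le m\le C$. The function $G=H^{(2m)}$ is orthogonal to $\varphi_k$ for $k\in Y\cup\{0\}$. It also satisfies $|\langle G,\varphi_*\rangle|\ge c$ and $\|G\|_{C^1}\le C$. Therefore
$$|\nu_1-\nu_2|\le C\sup_{\|G\|_{C^1}\le1}|\langle G,h_1-h_2\rangle|. \tag{20}$$

Fix a sequence in $\mathcal F$ whose log density-quantile functions are uniformly dense on $[a,b]$ among those of $\mathcal F$. Let $\overline\nu$ be the index of its first member that minimizes $\sup_{\|G\|_{C^1}\le1}|T_n(G)-\langle G,h\rangle|$ to within $1/n$. By (20), $|\overline\nu-\nu|\le C(2\xi_n+1/n)$. The uniform statement of Lemma 2 finishes the proof. $\square$
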